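\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\var}{\mathrm{var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Jr}{J^{\mathrm{rand}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A note on improving the random scan with any number of reversible kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andrieu proved, under a summability condition, that alternating between two reversible Markov kernels never gives a larger asymptotic variance than choosing between them at random. We extend this ordering, without the condition, to any number of arbitrary reversible kernels and to a class of scans of which alternation is the simplest member. The ordering also covers exponential moment rates and hitting times. We then determine the exact worst-case variance ratio of every irreducible Markovian scan. In particular, the scan with transition matrix $R$ is never worse than the random scan if and only if $I+2R$ is a contraction on centred functions.
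\end{abstract}
\noindent\textbf{\textit{Keywords}}: Markov chain Monte Carlo, Metropolis within Gibbs, deterministic scan, random scan, numerical radius.

\section{Introduction}

A newcomer to Markov chain Monte Carlo who has learnt that two updates are better alternated than drawn at random will soon return with three. To state the problem, fix a probability distribution $\pi$ on $(\mathsf X,\mathcal X)$ and $k\geq2$ Markov kernels $\Pi_1,\dots,\Pi_k$, about which we assume only that they are $\pi$-reversible. A \emph{scan} is a stationary sequence $J=(J_t)_{t\geq1}$ in $\{1,\dots,k\}$, with frequencies $w_i=\Prob(J_1=i)>0$. Given $J$, we draw $X_0\sim\pi$ and then $X_t\sim\Pi_{J_t}(X_{t-1},\cdot)$. The process $(X_t)$ is stationary, and $\pi(f)$ is estimated by
\[
S_M(f)=\frac1M\sum_{t=0}^{M-1}f(X_t).
\]
The reference for $J$ is the random scan $\Jr$, whose terms are independent with the same law $w$. It produces the reversible chain with kernel $P=\sum_iw_i\Pi_i$. For centred, square integrable $f$ and $\lambda\in[0,1]$ put
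\begin{equation}\label{eq:var}
\var_\lambda(f,J)=\limsup_{M\to\infty}\frac1M\sum_{s,t=0}^{M-1}\lambda^{|t-s|}\,\E\bigl[f(X_s)f(X_t)\bigr],
\end{equation}
so that $\var=\var_1$ is the asymptotic variance of $M^{1/2}S_M(f)$. A periodic deterministic order is made into a scan by choosing its starting point uniformly. This does not change $\var$, because a change of starting point affects a bounded number of summands. Which scans are at least as good as $\Jr$, whatever the kernels?

Andrieu \cite[Theorem 6 of the first arXiv version]{andrieu} showed that for $k=2$ alternation has $\var_\lambda(f,J)\leq\var_\lambda(f,\Jr)$ for $\lambda<1$, and for $\lambda=1$ if the autocovariances are absolutely summable. The two-component Gibbs sampler had been treated in \cite{gmw}; see also \cite{qin}. For larger $k$, the comparisons in \cite{gm,kjq,kwon} concern mainly spectral gaps. They involve factors depending on $k$ and require Gibbs updates or updates uniformly close to them. In fact, when $k\geq3$ every periodic order can lose an arbitrarily large factor (Proposition \ref{prop:periodic}), so alternation has to be generalized in some other way. Here are two such ways, both with $w_i=1/k$.
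\begin{itemize}
\item The \emph{non-repeating scan} draws $J_{t+1}$ uniformly among the indices other than $J_t$.
\item The \emph{paired scan} splits the indices into pairs, with one triple if $k$ is odd. At each step it draws a block with probability proportional to its size. It then draws an index uniformly from that block, excluding the one used at the previous visit to the block.
\end{itemize}
Both reduce to alternation when $k=2$, and both belong to a class of scans which we call balanced. Theorem \ref{thm:main} compares Feynman--Kac expectations under a balanced scan with those under the random scan. It gives the ordering of asymptotic variances for every $k$, with no assumption on $f$ or on the kernels. It also orders exponential moment rates and hitting times, and yields a Hoeffding inequality (Corollary \ref{cor:main}). The benefit need not fade as $k$ grows: for a product target and an additive $f$, the paired scan removes at least $2/9$ of the variance for every $k$. Our second result, Theorem \ref{thm:markov}, answers the question completely when $J$ is an irreducible Markov chain, reversible or not, by computing the supremum of $\var(f,J)/\var(f,\Jr)$.

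The starting point is the idea of \cite{andrieu}, which is to represent the sampler by an operator whose self-adjoint part acts as the random scan. The new step is to drop the requirement that this operator be Markov. We build it from matrices which may have negative entries, and ask only that their numerical radius be at most one. Several ingredients have precedents. The numerical radius was used for concentration inequalities in \cite{fjs,huangli}. Non-reversible chains are compared with reversible ones in terms of large deviations in \cite{bierkens,rbs} and of hitting times in \cite{huangmao}. Forbidding immediate repeats is an old suggestion, see for example \cite{bghm}, and is akin to the non-backtracking chains of \cite{neal}. Finally, one special case of Theorem \ref{thm:main}, the ordering of $\var_\lambda$ for $\lambda<1$ and the scans of Proposition \ref{prop:examples}(a), can be deduced from \cite{mdo} or \cite[Theorem 3.1]{al}, by viewing the index update and the state update as two reversible kernels.

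\section{Embedding of balanced scans}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $L^2_0(\pi)$ for the centred functions. The same symbols are used in $L^2(\pi;\mathbb C^d)$, where $\ip uv=\int u^*v\,\mathrm d\pi$. For $\phi,\psi\in\mathbb R^k$ we set $\ip\phi\psi_w=\sum_iw_i\phi_i\psi_i$, and call $\phi$ centred if $\sum_iw_i\phi_i=0$. For $\lambda<1$ and $f\in L_0^2(\pi)$, definition \eqref{eq:var} reads
\begin{equation}\label{eq:abel}
\var_\lambda(f,J)=2\sum_{n\geq0}\lambda^n\E\bigl[f(X_0)f(X_n)\bigr]-\|f\|^2 .
\end{equation}
If $\mu_f$ is the spectral measure of $f$ for $P$, the standard formula for reversible chains \cite{kv} is
\begin{equation}\label{eq:spectral}
\var_\lambda(f,\Jr)=\int_{[-1,1]}\frac{1+\lambda x}{1-\lambda x}\,\mu_f(\mathrm dx)\in[0,\infty],\qquad\lambda\in[0,1].
\end{equation}
In particular, when $f=(I-\lambda P)g$,
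\begin{equation}\label{eq:poisson}
\var_\lambda(f,\Jr)=2\ip fg-\|f\|^2=\|g\|^2-\|\lambda Pg\|^2 .
\end{equation}

We say that $J$ is \emph{balanced} if, for some $d$, there are a unit vector $e\in\mathbb R^d$ and real $d\times d$ matrices $B_1,\dots,B_k$ such that
\begin{align}
\Prob(J_1=i_1,\dots,J_n=i_n)&=w_{i_1}\cdots w_{i_n}\;e^{\top}B_{i_1}\cdots B_{i_n}e,\label{eq:B1}\\
|z^*B_iz|&\leq|z|^2,\label{eq:B2}
\end{align}
for all $n\geq1$, all indices and all $z\in\mathbb C^d$. This is a property of the scan alone and does not involve the kernels.

\begin{prop}\label{prop:examples}
The following scans are balanced.
\begin{enumerate}
\item[(a)] A stationary Markov chain whose transition matrix $R$ is $w$-reversible and satisfies $\ip\phi{R\phi}_w\leq0$ for all centred $\phi$.
\item[(b)] An interleaving of balanced scans. That is, the indices are partitioned into blocks carrying independent balanced scans, blocks are drawn independently from a fixed positive distribution, and each draw supplies the next unused term of that block's scan.
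\end{enumerate}
In particular, the non-repeating and paired scans are balanced for every $k\geq2$.
\end{prop}

The proof is deferred to the appendix. For a bounded measurable $G:\mathsf X\to[0,\infty)$ and real $f\in L^2(\pi)$ define
\[
Z_n(f,G,J)=\E\Bigl[f(X_0)f(X_n)\prod_{t=0}^nG(X_t)\Bigr].
\]
Introduce the self-adjoint operators $Q_i=G^{1/2}\Pi_iG^{1/2}$ and $Q=G^{1/2}PG^{1/2}$, and let $\rho(G)$ be the operator norm of $Q$. For a balanced scan the embedding is the operator
\[
T=\sum_{i=1}^kw_i\,B_i\otimes Q_i\qquad\text{on }L^2(\pi;\mathbb C^d).
\]
We put $S=(T+T^*)/2$. For $h\in L^2(\pi)$, $\bar h$ denotes the function $x\mapsto h(x)e$.

\begin{lem}\label{lem:embedding}
Let $J$ be balanced. Then
\begin{enumerate}
\item[(a)] $Z_n(f,G,J)=\ip{\bar h}{T^n\bar h}$ and $Z_n(f,G,\Jr)=\ip h{Q^nh}$, where $h=G^{1/2}f$;
\item[(b)] $S\bar g=\overline{Qg}$ for all $g\in L^2(\pi)$;
\item[(c)] $|\ip u{Tu}|\leq\rho(G)\|u\|^2$ for all $u\in L^2(\pi;\mathbb C^d)$.
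\end{enumerate}
\end{lem}

\begin{proof}
Conditioning on the scan gives $Z_n(f,G,J)=\E\ip h{Q_{J_1}\cdots Q_{J_n}h}$. Part (a) follows from \eqref{eq:B1}, and from independence for $\Jr$.

By \eqref{eq:B2} the symmetric matrix $I-(B_i+B_i^\top)/2$ is positive semidefinite. By \eqref{eq:B1} with $n=1$ its quadratic form vanishes at $e$. Hence $(B_i+B_i^\top)e=2e$. Since $S=\frac12\sum_iw_i(B_i+B_i^\top)\otimes Q_i$, this proves (b).

For $a,b\in\mathbb C^d$,
\[
a^*B_ib+b^*B_ia=\tfrac12\bigl\{(a+b)^*B_i(a+b)-(a-b)^*B_i(a-b)\bigr\}
\]
has modulus at most $|a|^2+|b|^2$. Replacing $(a,b)$ by $(ta,b/t)$ and optimizing over $t>0$ improves the bound to $2|a||b|$. By reversibility the measure
\[
m_i(\mathrm dx,\mathrm dy)=\{G(x)G(y)\}^{1/2}\pi(\mathrm dx)\Pi_i(x,\mathrm dy)
\]
is symmetric. Therefore
\begin{align*}
|\ip u{Tu}|&=\Bigl|\frac12\sum_iw_i\int\bigl\{u(x)^*B_iu(y)+u(y)^*B_iu(x)\bigr\}\,m_i(\mathrm dx,\mathrm dy)\Bigr|\\
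&\leq\sum_iw_i\int|u(x)||u(y)|\,m_i(\mathrm dx,\mathrm dy)=\ip{|u|}{Q|u|}\leq\rho(G)\|u\|^2.\qedhere
\end{align*}
\end{proof}

Recall two classical facts about the numerical radius $\omega(T)=\sup_{\|u\|=1}|\ip u{Tu}|$ of a bounded operator on a complex Hilbert space: $\|T\|\leq2\omega(T)$, and Berger's power inequality $\omega(T^n)\leq\omega(T)^n$ \cite{pearcy}. We also need two general lemmas, proved in the appendix.

\begin{lem}\label{lem:rate}
$\rho(G)=\limsup_{n}Z_n(1,G,\Jr)^{1/n}$.
\end{lem}

\begin{lem}\label{lem:extension}
Let $J$ be any scan and $C<\infty$. Suppose that $\var_\lambda(f,J)\leq C\,\var_\lambda(f,\Jr)$ whenever $\lambda\in[0,1]$ and $f\in(I-\lambda P)L_0^2(\pi)$. Then this inequality holds for all $\lambda\in[0,1]$ and all $f\in L^2_0(\pi)$.
\end{lem}

We can now prove our main result.

\begin{thm}\label{thm:main}
Let $k\geq2$, let $\Pi_1,\dots,\Pi_k$ be $\pi$-reversible and let $J$ be balanced. Let $G\geq0$ be bounded and measurable, and let $f\in L^2(\pi)$.
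\begin{enumerate}
\item[(a)] For every $n\geq0$, $\;|Z_n(f,G,J)|\leq\pi(f^2G)\,\rho(G)^n$.
\item[(b)] If $\rho(G)<1$, or if $f\equiv1$, then
\[
\sum_{n\geq0}Z_n(f,G,J)\leq\sum_{n\geq0}Z_n(f,G,\Jr).
\]
\item[(c)] If $\pi(f)=0$, then $\var_\lambda(f,J)\leq\var_\lambda(f,\Jr)$ for all $\lambda\in[0,1]$. In particular
\[
\var(f,J)\leq\var(f,\Jr).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from Lemma \ref{lem:embedding}(a), (c) and the power inequality. We also obtain $\|T^n\|\leq2\rho(G)^n$.

For (b), assume first that $\rho(G)<1$ and let $h=G^{1/2}f$. The series $u=\sum_nT^n\bar h$ and $g=\sum_nQ^nh$ converge to real functions. We have $(I-T)u=\bar h$, so that $\ip{\bar h}u=\ip u{(I-S)u}$. By Lemma \ref{lem:embedding}, $(I-S)\bar g=\bar h$ and $I-S$ is positive. Hence
\[
0\leq\ip{u-\bar g}{(I-S)(u-\bar g)}=\ip hg-\ip{\bar h}u,
\]
which is the claim. Now let $f\equiv1$. If $\rho(G)=1$, apply the claim to $\lambda G$ and let $\lambda\uparrow1$, using monotone convergence. If $\rho(G)>1$, the right-hand side is infinite by Lemma \ref{lem:rate}.

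For $0<\lambda<1$, part (c) follows from \eqref{eq:abel} and (b) with $G\equiv\lambda$, and $\lambda=0$ is trivial. By Lemma \ref{lem:extension} it remains to treat $\lambda=1$ and $f=(I-P)g$. Take $G\equiv1$, so that $\omega(T)\leq1$ and $\|T^n\|\leq2$. For real $F\in L^2(\pi;\mathbb C^d)$ define
\[
W_M(F)=2\sum_{n=0}^{M-1}\Bigl(1-\frac nM\Bigr)\ip F{T^nF}.
\]
Then $\var(f,J)=\limsup_MW_M(\bar f)-\|f\|^2$.

We first show that the quadratic form $W_M$ is nonnegative, and therefore convex. For $z=r\exp(\mathrm i\theta)$ with $0\leq r<1$, and $y=(I-zT)^{-1}F$,
\[
\sum_{n\geq0}r^n\cos(n\theta)\ip F{T^nF}=\operatorname{Re}\ip{(I-zT)y}y\geq0 .
\]
Integrate in $\theta$ against the Fej\'er kernel, which is nonnegative and has Fourier coefficients $(1-|n|/M)_+$. Letting $r\uparrow1$ gives $W_M(F)\geq0$.

Next, summation by parts gives
\[
\sum_{n=0}^{M-1}\Bigl(1-\frac nM\Bigr)T^n(I-T)\bar g=\bar g-\frac1M\sum_{n=1}^MT^n\bar g .
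\]
By the mean ergodic theorem for power bounded operators on a Hilbert space, the last average converges to some $Y$ with $TY=Y$. Then $\ip Y{(I-S)Y}=0$. As $I-S$ is positive, $SY=Y$, and so $T^*Y=Y$. Thus $Y$ is orthogonal to $(I-T)\bar g$, and
\[
W_M\bigl((I-T)\bar g\bigr)\longrightarrow2\ip{(I-T)\bar g}{\bar g}=2\ip fg .
\]
The form $W_M$ is unchanged when $T$ is replaced by $T^*$, so $W_M((I-T^*)\bar g)$ has the same limit. By Lemma \ref{lem:embedding}(b),
\[
\bar f=\tfrac12(I-T)\bar g+\tfrac12(I-T^*)\bar g,
\]
an operator version of the familiar forward--backward martingale decomposition. Convexity gives $\var(f,J)\leq2\ip fg-\|f\|^2$, and we conclude with \eqref{eq:poisson}.
\end{proof}

For $k=2$ and alternation, part (c) is the theorem of \cite{andrieu} with its summability assumption removed. Non-constant $G$ gives information which variances do not provide.

\begin{cor}\label{cor:main}
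Let $J$ be balanced.
\begin{enumerate}
\item[(a)] For bounded $f$, the rate $\limsup_MM^{-1}\log\E\exp\{MS_M(f)\}$ is no larger under $J$ than under $\Jr$.
\item[(b)] For $D\in\mathcal X$ let $\tau=\inf\{t\geq0:X_t\in D\}$. Then $\E[\tau]$, and $\E[z^\tau]$ for each $z>1$, are no larger under $J$ than under $\Jr$.
\item[(c)] Suppose that $\ip g{(I-P)g}\geq\gamma\|g\|^2$ on $L_0^2(\pi)$, with $\gamma\in(0,2]$. Then for measurable $f:\mathsf X\to[0,1]$, $M\geq1$ and $\epsilon>0$, under $J$,
\[
\Prob\bigl(S_M(f)-\pi(f)\geq\epsilon\bigr)\leq\exp(-\gamma M\epsilon^2).
\]
\end{enumerate}
\end{cor}

\begin{proof}
For (a), use Theorem \ref{thm:main}(a) and Lemma \ref{lem:rate} with $G=\exp f$. For (b), take $G=z\mathbf 1_{D^c}$ with $z\geq1$ in Theorem \ref{thm:main}(b). Then $Z_n(1,G,J)=z^{n+1}\Prob(\tau>n)$, and $\sum_nz^n\Prob(\tau>n)$ equals $\E[\tau]$ if $z=1$ and $(\E[z^\tau]-1)/(z-1)$ if $z>1$.

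For (c), let $f_0=f-\pi(f)$ and $G=\exp(\theta f_0)$ with $\theta>0$. Since $Q$ is self-adjoint and preserves positivity, $\rho(G)$ is the supremum of $\ip h{Ph}/\pi(h^2/G)$ over $h\geq0$ with $\|h\|=1$. For such $h$ put $s=\{1-\pi(h)^2\}^{1/2}$. Then $\ip h{Ph}\leq1-\gamma s^2$, and
\[
\pi(h^2f_0)=\pi\bigl((h^2-1)(f-\tfrac12)\bigr)\leq\tfrac12\|h-1\|\,\|h+1\|=s .
\]
Jensen's inequality gives $\pi(h^2/G)\geq\exp(-\theta s)$, so $\log\rho(G)\leq\sup_s(\theta s-\gamma s^2)=\theta^2/(4\gamma)$. By Hoeffding's lemma, $\log\pi(G)\leq\theta^2/8\leq\theta^2/(4\gamma)$. Theorem \ref{thm:main}(a) now yields $\E\exp\{\theta MS_M(f_0)\}\leq\exp\{M\theta^2/(4\gamma)\}$. Apply Markov's inequality with $\theta=2\gamma\epsilon$.
\end{proof}

To first order as $\gamma\downarrow0$, the exponent in (c) is the one obtained for reversible chains in \cite{lp}.

\begin{rem}
To see what can be gained, let $\pi$ be a product measure, let $\Pi_i$ resample coordinate $i$, and let $f=\sum_if_i(x_i)$ with each $f_i$ centred. If $\tau_i=\min\{t\geq1:J_t=i\}$, the autocovariance at lag $n$ is $\sum_i\Prob(\tau_i>n)\|f_i\|^2$. Hence
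\[
\var(f,J)=\sum_i(2\E[\tau_i]-1)\|f_i\|^2 .
\]
We have $\E[\tau_i]=k$ for the uniform random scan and $\E[\tau_i]=k-1+1/k$ for the non-repeating scan. For the paired scan and a block of size $m$, $\E[\tau_i]=(m-1+1/m)k/m$. This is $3k/4$ for a pair and $7k/9$ for a triple. The paired scan therefore multiplies the variance of the random scan by at most $3/4$ for all even $k$, and by at most $7/9$ for all odd $k$.
\end{rem}

\begin{rem}
Unequal frequencies are also covered. If $\max_iw_i\leq1/2$ there is a closed, possibly degenerate, planar polygon with side lengths $w_i$. In other words there are unit vectors $\kappa_i$ with $\sum_iw_i\kappa_i=0$. The matrix $R_{ij}=w_j(1-\kappa_i^\top\kappa_j)$ is stochastic and $w$-reversible, and $\ip\phi{R\phi}_w=-|\sum_iw_i\phi_i\kappa_i|^2$ for centred $\phi$. It defines a balanced scan with frequencies $w$ and no immediate repeats.
\end{rem}

\section{The exact worst case for Markov scans}

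In this section $J$ is a stationary Markov chain with an irreducible transition matrix $R$, not necessarily reversible. Let $c(R)$ be the smallest $c\geq0$ such that
\begin{equation}\label{eq:c}
\|(I+R)\phi\|_w^2\leq c\,\bigl(\|\phi\|_w^2-\|R\phi\|_w^2\bigr)\qquad\text{for all centred }\phi\in\mathbb R^k,
\end{equation}
with $c(R)=\infty$ if there is none.

\begin{thm}\label{thm:markov}
We have
\[
\sup\frac{\var(f,J)}{\var(f,\Jr)}=\max\{1,c(R)\},
\]
where the supremum is over all $\pi$, all $\pi$-reversible $\Pi_1,\dots,\Pi_k$ and all $f\in L_0^2(\pi)$ with $0<\var(f,\Jr)<\infty$. Moreover $\var(f,J)\leq\var(f,\Jr)$ for all targets, reversible kernels and $f\in L_0^2(\pi)$ if and only if
\begin{equation}\label{eq:criterion}
\|(I+2R)\phi\|_w\leq\|\phi\|_w\qquad\text{for all centred }\phi\in\mathbb R^k .
\end{equation}
\end{thm}

The upper bound comes from the next lemma, which also quantifies the gain when $c(R)<1$.

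\begin{lem}\label{lem:upper}
Let $c=c(R)<\infty$, $\lambda\in[0,1]$, $g\in L_0^2(\pi)$ and $f=(I-\lambda P)g$. Put $\Delta=\lambda^2\sum_iw_i\|(\Pi_i-P)g\|^2$. Then $\Delta\leq\var_\lambda(f,\Jr)$ and
\[
\var_\lambda(f,J)\leq\var_\lambda(f,\Jr)+(c-1)\Delta .
\]
\end{lem}

\begin{proof}
Let $K_i=\lambda\Pi_i$ and $\xi_i=\lambda(\Pi_i-P)g$, so that $(I-K_i)g=f-\xi_i$ and $\sum_iw_i\xi_i=0$. The operators $I-K_i^2$ are positive, so $\mathcal E=\sum_iw_i\ip g{(I-K_i^2)g}\geq0$. By \eqref{eq:poisson},
\[
\mathcal E+\Delta=\|g\|^2-\|\lambda Pg\|^2=\var_\lambda(f,\Jr).
\]
This gives the first claim and reduces the second to $\var_\lambda(f,J)\leq\mathcal E+c\Delta$.

Fix $M$. Starting from $u^M_i=0$, define functions backwards in $t$ by
\[
v_i^t=\sum_jR_{ij}u_j^t,\qquad u_i^{t-1}=f+K_iv_i^{t}.
\]
Put $m^t=\sum_iw_iu_i^t=\sum_iw_iv_i^t$. By the Markov property of $J$, $m^t=\sum_{n=0}^{M-1-t}\E[K_{J_1}\cdots K_{J_n}]f$. The double sum in \eqref{eq:var} is therefore
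\[
V=\sum_{t=0}^{M-1}\bigl(2\ip f{m^t}-\|f\|^2\bigr).
\]
We rewrite $V$ in two ways. First, its term of index $t$ equals $\sum_iw_i(\|u_i^t\|^2-\|K_iv_i^{t+1}\|^2)$. Hence
\begin{equation}\label{eq:first}
V=\sum_iw_i\|u_i^0\|^2+\sum_{t=1}^{M-1}(a_t+b_t),
\end{equation}
where
\[
a_t=\sum_iw_i\ip{v_i^t}{(I-K_i^2)v_i^t}\geq0,\qquad b_t=\sum_iw_i\bigl(\|u_i^t\|^2-\|v_i^t\|^2\bigr)\geq0 .
\]
Second, $(I+K_i)v_i^{t+1}=v_i^{t+1}+u_i^t-f$ and $K_i$ is self-adjoint, so
\[
\sum_iw_i\ip g{(I-K_i^2)v_i^{t+1}}=\ip f{m^{t+1}+m^t-f}-\sum_iw_i\ip{\xi_i}{v_i^{t+1}+u_i^t}.
\]
Summing over $0\leq t\leq M-1$ and using $\sum_iw_i\xi_i=0$ gives
\begin{equation}\label{eq:second}
V=\sum_iw_i\ip{f+\xi_i}{u_i^0}+\sum_{t=1}^{M-1}\sum_iw_i\Bigl\{\ip g{(I-K_i^2)v_i^t}+\ip{\xi_i}{u_i^t+v_i^t-2m^t}\Bigr\}.
\end{equation}
Apply \eqref{eq:c} to the centred vector $(u_i^t(x)-m^t(x))_i$ and integrate over $x$. This shows that $\sum_iw_i\|u_i^t+v_i^t-2m^t\|^2\leq cb_t$. We now apply the Cauchy--Schwarz inequality to each term of \eqref{eq:second}, and then to the sum, using \eqref{eq:first}:
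\begin{align*}
V&\leq(\|f\|^2+\Delta)^{1/2}\Bigl(\sum_iw_i\|u_i^0\|^2\Bigr)^{1/2}+\sum_{t=1}^{M-1}\bigl\{(\mathcal Ea_t)^{1/2}+(c\Delta b_t)^{1/2}\bigr\}\\
&\leq\bigl\{\|f\|^2+\Delta+(M-1)(\mathcal E+c\Delta)\bigr\}^{1/2}\,V^{1/2}.
\end{align*}
Thus $V\leq\|f\|^2+\Delta+(M-1)(\mathcal E+c\Delta)$. Divide by $M$ and let $M\to\infty$.
\end{proof}

For lower bounds we take $\pi=N(0,I)$ on $\mathbb R^2$ and
\begin{equation}\label{eq:gauss}
\Pi_i(x,\cdot)=N\bigl(L_ix,(1-r_i^2)I\bigr),\qquad L_i=r_i\begin{pmatrix}\cos\theta_i&\sin\theta_i\\\sin\theta_i&-\cos\theta_i\end{pmatrix},\quad0<r_i<1 .
\end{equation}
These kernels are $\pi$-reversible because $L_i$ is symmetric and $L_i^2=r_i^2I$. We identify $b\in\mathbb R^2$ isometrically with the function $x\mapsto b^\top x$, on which $\Pi_i$ acts as $L_i$. The matrix $L_i$ multiplies lengths by $r_i$ and maps the polar angle $\beta$ to $\theta_i-\beta$. Autocovariances of linear functions decay geometrically under any scan, so for them \eqref{eq:abel} also holds at $\lambda=1$.

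\begin{proof}[Proof of Theorem \ref{thm:markov}]
If $c(R)<\infty$, Lemmas \ref{lem:upper} and \ref{lem:extension} give
\[
\var(f,J)\leq\max\{1,c(R)\}\,\var(f,\Jr)\qquad\text{for all }f\in L^2_0(\pi).
\]
Identical kernels give the ratio $1$. It remains to obtain a ratio exceeding $C$ whenever $1\leq C<c(R)$.

Choose a centred $\phi$ such that $\psi=(I+R)\phi$ and $\delta=\|\phi\|_w^2-\|R\phi\|_w^2\geq0$ satisfy $\|\psi\|_w^2>C\delta$. The vector with entries $\delta-\phi_i^2+(R\phi)_i^2$ is centred, so by irreducibility it equals $2(I-R)\alpha$ for some centred $\alpha$. Fix $a>\delta/2$, and for small $\epsilon>0$ define vectors of $\mathbb R^2$ by
\[
f=(a\epsilon^2,0),\qquad u_i=(1+\epsilon^2\alpha_i,\ \epsilon\phi_i),\qquad v_i=\sum_jR_{ij}u_j .
\]
By the choice of $\alpha$, $|v_i|^2-|u_i-f|^2=(2a-\delta)\epsilon^2+O(\epsilon^4)$ for every $i$. Let $r_i=|u_i-f|/|v_i|$, and let $\theta_i$ be the sum of the polar angles of $v_i$ and $u_i-f$. Then
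\[
r_i=1-\tfrac12(2a-\delta)\epsilon^2+O(\epsilon^4)<1,\qquad\theta_i=\epsilon\psi_i+O(\epsilon^3),
\]
and the matrices in \eqref{eq:gauss} satisfy $u_i=f+L_i\sum_jR_{ij}u_j$ exactly. Since $\max_ir_i<1$, the only solution of this system is $u_i=\sum_{n\geq0}\E[L_{J_1}\cdots L_{J_n}f\mid J_1=i]$. Consequently
\[
\var(f,J)=2f^\top\sum_iw_iu_i-|f|^2=2a\epsilon^2+O(\epsilon^4).
\]
Put $\eta=2a-\delta+\|\psi\|_w^2>0$. Because $\psi$ is centred,
\[
I-\sum_iw_iL_i=\begin{pmatrix}\frac12\eta\epsilon^2+O(\epsilon^4)&O(\epsilon^3)\\O(\epsilon^3)&2+O(\epsilon^2)\end{pmatrix},
\]
and therefore
\[
\var(f,\Jr)=2f^\top\Bigl(I-\sum_iw_iL_i\Bigr)^{-1}f-|f|^2=\frac{4a^2\epsilon^2}{\eta}+O(\epsilon^4).
\]
As $\epsilon\downarrow0$ the ratio of the two variances tends to $\eta/(2a)\geq\|\psi\|_w^2/(2a)$. This exceeds $C$ when $2a$ is close enough to $\delta$.

Finally, expanding the squares shows that $c(R)\leq1$ and \eqref{eq:criterion} are both equivalent to $\ip\phi{R\phi}_w+\|R\phi\|_w^2\leq0$ for all centred $\phi$.
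\end{proof}

\begin{rem}
If $R$ is reversible, with second largest eigenvalue $\beta$, then $c(R)=(1+\beta)/(1-\beta)$. Hence an irreducible reversible Markov scan is never worse than the random scan \emph{if and only if} it is balanced. The non-repeating scan has $c(R)=1-2/k$. Criterion \eqref{eq:criterion} also admits non-reversible scans. For example, let $k=3$ and move forwards around the cycle with probability $p$, and backwards otherwise. Then $R$ is normal, with non-trivial eigenvalues $\{-1\pm\mathrm i\sqrt3(2p-1)\}/2$, so \eqref{eq:criterion} holds exactly when $|2p-1|\leq1/\sqrt3$.
\end{rem}

For the deterministic cycle with $k\geq3$, the right-hand side of \eqref{eq:c} vanishes identically and the left-hand side does not, so $c(R)=\infty$. No other periodic order, such as a forward--backward sweep, avoids this.

\begin{prop}\label{prop:periodic}
Let $k\geq3$ and let $J$ be a periodic deterministic order in which every index occurs. Then $\var(f,J)/\var(f,\Jr)$ is unbounded over the kernels \eqref{eq:gauss}, with $f=(1,0)$.
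\end{prop}

\begin{proof}
Let $n$ be an even period of the order $(i_t)$. The equation $\sum_{t=1}^n(-1)^t\theta_{i_t}=0$ has a solution space of dimension at least $k-1\geq2$. It therefore has a non-constant solution with $\max_i|\theta_i|\leq1/n$. Use this solution in \eqref{eq:gauss}, with $r_i=r$ for all $i$. Given $J$, the autocovariance at lag $s$ is $r^s\cos(\theta_{J_1}-\theta_{J_2}+\dots\pm\theta_{J_s})$. Complete periods contribute nothing to the angle, which thus lies in $[-1,1]$. The autocovariance is then at least $r^s/2$, so $\var(f,J)\geq1/(1-r)$. On the other hand, $\sum_iw_iL_i$ has norm at most $q=|\sum_jw_j\exp(\mathrm i\theta_j)|<1$, so $\var(f,\Jr)\leq(1+q)/(1-q)$. Let $r\uparrow1$.
\end{proof}

\section{Conclusions and perspectives}

The advantage of alternation over the random scan extends to any number of reversible kernels, provided the periodic cycle is replaced by a balanced scan. It then holds for exponential moment rates and hitting times as well as for asymptotic variances. For irreducible Markov scans, the worst-case variance ratio is given by a $k\times k$ matrix computation. We leave two questions open. The first is to find a necessary and sufficient condition like \eqref{eq:criterion} for scans with longer memory, where we have only shown that being balanced is sufficient. The second concerns the product example. There the deterministic cycle attains a variance ratio tending to $1/2$ and the paired scan one tending to $3/4$. We do not know the best ratio attainable by a scan which is never worse than the random scan for any family of reversible kernels.

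\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
(a) The matrix $\Gamma_{ij}=1-R_{ij}/w_j$ is symmetric by reversibility. Given $x\in\mathbb R^k$, let $\phi$ be the centred vector $\phi_i=x_i/w_i-\sum_jx_j$. Then $x^\top\Gamma x=-\ip\phi{R\phi}_w\geq0$. So there are vectors $\kappa_i\in\mathbb R^{k+1}$, all orthogonal to some unit vector $e$, with $\Gamma_{ij}=\kappa_i^\top\kappa_j$. They satisfy $|\kappa_i|^2=1-R_{ii}/w_i\leq1$. Set
\[
B_i=(e+\kappa_i)(e-\kappa_i)^\top .
\]
Since $e^\top(e\pm\kappa_i)=1$ and $(e-\kappa_i)^\top(e+\kappa_j)=R_{ij}/w_j$, identity \eqref{eq:B1} holds. With $a=e^\top z$ and $b=\kappa_i^\top z$,
\[
|z^*B_iz|=|a+b|\,|a-b|\leq|a|^2+|b|^2\leq|z|^2,
\]
which is \eqref{eq:B2}.

(b) Let block $\ell$ be drawn with probability $p_\ell$, and let its scan have frequencies $w^\ell_i$ and representation $(e^\ell,B_i^\ell)$. The first step shifts one of the block scans, which preserves their joint law. The interleaving is therefore stationary, with $w_i=p_\ell w_i^\ell$ for $i$ in block $\ell$. The probability of a word is the product of the $p_\ell$ along the word, multiplied by the probabilities of its subwords in the separate blocks. Hence \eqref{eq:B1} holds with $e=\bigotimes_\ell e^\ell$, and with $B_i$ acting as $B_i^\ell$ on the factor of its own block and as the identity on the others. Each $B_i$ is an orthogonal direct sum of copies of $B_i^\ell$, so \eqref{eq:B2} holds.

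The non-repeating scan has a symmetric $R$ with $R\phi=-\phi/(k-1)$ for centred $\phi$, so (a) applies. The paired scan is an interleaving of non-repeating scans.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rate}]
Call the upper limit $r$. Since $Z_n(1,G,\Jr)=\ip{G^{1/2}}{Q^nG^{1/2}}$, we have $r\leq\rho(G)$. Let $h=G^{1/2}b$ with $b$ bounded and $\|h\|=1$. Jensen's inequality for the spectral measure of $h$ gives
\[
\|Qh\|^{2n}\leq\ip h{Q^{2n}h}=Z_{2n}(b,G,\Jr)\leq\|b\|_\infty^2Z_{2n}(1,G,\Jr),
\]
so $\|Qh\|\leq r$. The functions $G^{1/2}b$ with $b$ bounded are dense among the elements of $L^2(\pi)$ vanishing on $\{G=0\}$, and $Q$ is zero on the orthogonal complement. Hence $\rho(G)\leq r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extension}]
For $\lambda<1$ the operator $I-\lambda P$ is invertible on $L_0^2(\pi)$, so only $\lambda=1$ needs proof. Let $\sigma_M(h)=\{M\E[S_M(h)^2]\}^{1/2}$, a seminorm on $L_0^2(\pi)$. The quantities $\sigma_M(h)^2$ and $\var_\lambda(h,J)$, $\lambda<1$, are the integrals of the Fej\'er and Poisson kernels against the spectral measure of the stationary sequence $h(X_t)$. With $s=\sin(\theta/2)$ and $\lambda=1-1/M$ these kernels satisfy
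\[
\frac{\sin^2(M\theta/2)}{Ms^2}\leq\min\Bigl\{M,\frac1{Ms^2}\Bigr\}\leq\frac{5M}{1+4M^2s^2}\leq5\,\frac{1-\lambda^2}{(1-\lambda)^2+4\lambda s^2}.
\]
Hence, for all $h\in L_0^2(\pi)$ and $M\geq1$,
\begin{equation}\label{eq:fejer}
\sigma_M(h)^2\leq5\,\var_{1-1/M}(h,J)\leq5C\,\var_{1-1/M}(h,\Jr).
\end{equation}
We may assume that $\var(f,\Jr)<\infty$, so that $\mu_f(\{1\})=0$. For $\epsilon\in(0,1)$ let $f_\epsilon$ be the spectral projection of $f$, for $P$, onto $[-1,1-\epsilon]$. Then $f_\epsilon\in(I-P)L_0^2(\pi)$. The hypothesis and \eqref{eq:spectral} give $\limsup_M\sigma_M(f_\epsilon)^2\leq C\,\var(f,\Jr)$. By \eqref{eq:fejer} and \eqref{eq:spectral},
\[
\sup_M\sigma_M(f-f_\epsilon)^2\leq5C\int_{(1-\epsilon,1)}\frac{1+x}{1-x}\,\mu_f(\mathrm dx),
\]
which tends to $0$ with $\epsilon$. The triangle inequality for $\sigma_M$ completes the proof.
\end{proof}

\end{document}
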